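# Calibrated priors for imputation-based randomization tests: finite-sample validity and sharp constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation-based randomization tests fill in the potential outcomes that interference leaves unknown. Their existing guarantees are averages over an outcome model. We study what a suitable imputation prior can guarantee at every fixed population, when outcomes take finitely many values. For any design, statistic and missing rate, and any range of levels $\alpha$ with endpoint ratio $\lambda$, some prior bounds the type I error of a single imputation by $(1+\log\lambda)\alpha$, up to an arbitrarily small slack. For the averaged *p*-value the factor is $1+(1+\frac12\log\lambda)^{1/2}$. Over all randomized experiments with nuisance unknowns, the first factor is optimal and the second is optimal up to an additive constant. We also characterize when the reference distribution of a linear statistic of bounded outcomes can be recovered. If the observed units contain a Bernoulli sample of fixed rate, it suffices that independent assignments give asymptotically orthogonal contrasts, and under regularity conditions this is necessary. In that case, barring asymptotic ties, an exact imputation test has the local power of the oracle Fisher test. The computation is exponential in general and polynomial for exchangeable clusters of bounded size with a fixed outcome set.

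## 1. Introduction

When one unit's treatment can affect another's outcome, the hypotheses of interest are seldom sharp. The hypothesis of no spillover, for instance, does not say what a treated unit would have shown under control. The reference distribution of the *Fisher randomization test* (FRT) then involves outcomes that were never seen.

*Conditional randomization tests* avoid these outcomes by restricting the units and assignments in use (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022). Zhong (2024) instead compares assignments in pairs. These tests are valid for every fixed population, but they can lose much power when many outcomes are missing.

Han et al. (2024), building on Rubin (1998), introduced the *imputation-based randomization test* (IRT), which imputes the missing outcomes and averages the resulting Fisher *p*-values. It is markedly more powerful in their simulations. Its type I error is at most $2\alpha$ on average over i.i.d. outcomes of known distribution. With an estimated distribution the bound is asymptotic, and its condition is verified when the missing rate vanishes. The underlying theorem of Meng (1994) on posterior predictive *p*-values is also an average over the prior, as are the results of Rubin-Delanchy and Lawson (2014) and Barber and Ramdas (2026) for such *p*-values. Robins et al. (2000) treat a fixed parameter, asymptotically, in regular parametric models. None of this says whether imputation can retain the defining property of a randomization test: finite-sample validity for the population actually under study.

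In this paper, we answer that question for any finite set of possible populations.

1. **Validity.** For every design, statistic and missing rate, some prior makes the imputed *p*-values valid at every population, simultaneously over a range of levels, with explicit factors (Theorem 1). At a single level the factors are arbitrarily close to $1$ for one imputation and $2$ for the average.
2. **Optimality.** Over a range of ratio $\lambda$, the best factors attainable in all experiments are $1+\log\lambda$ and $(\frac12\log\lambda)^{1/2}+O(1)$ (Theorem 2). Averaging is therefore much safer over a wide range. In general, no prior gives a universal constant factor at all levels.
3. **Power.** The same priors estimate the reference distribution within a constant factor of the minimax risk, for a fixed slack. For linear statistics of bounded outcomes, under the conditions of Theorem 3, we determine when this risk vanishes. Oracle local power then follows under a no-ties condition (Corollary 2).

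Selecting a prior by a fixed-point argument is a known idea. Levin (1976) used it for neutral measures. Müller and Norets (2016) and Duanmu et al. (2020) used it to give credible sets frequentist coverage at one level, and these are the closest earlier works. Lemma 1 is a version of their argument. Our contributions are its use for imputation, the bounds across levels, the lower bounds against every prior, and the recovery theorem.

## 2. Preliminaries

### 2.1. Randomized Experiments with Nuisance Unknowns

An assignment $Z$ for $N$ units is drawn from a known design $F$ with finite support. Unit $i$ receives exposure $m_i(Z)$ and shows outcome $Y_i(m_i(Z))$, which lies in a known finite set $\mathcal Y$. We test

$$H_0^{\{a,b\}}:\ Y_i(a)=Y_i(b)=:\theta_i,\qquad 1\le i\le N.$$

Under this hypothesis, $\theta_i$ is observed exactly for the units in $S(Z)=\{i:m_i(Z)\in\{a,b\}\}$. Rounding and truncation preserve the hypothesis, so real outcomes can be reduced to this case.

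It is convenient to be more general. An *experiment* consists of a design $F$, a finite set $\Theta$ of populations allowed by the null hypothesis, a known observation map $O$, and a statistic $T(z,\theta)$. The data are $X=(Z,O(Z,\theta))$.

The hypothesis above has $\Theta=\mathcal Y^N$ and $O(z,\theta)=(\theta_i)_{i\in S(z)}$. Rank statistics of real outcomes also fit, with $\Theta$ the set of weak orderings of the units. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ when $\theta$ is held fixed.

### 2.2. Fisher and Imputation-based *p*-values

An oracle who knows $\theta$ would report $p(Z,\theta)$, where

$$p(z,\theta)=\mathbb P_{Z'\sim F}\{T(Z',\theta)\ge T(z,\theta)\}.$$

This satisfies

$$\mathbb P_\theta\{p(Z,\theta)\le t\}\le t\qquad\text{for all }t\ge0\text{ and }\theta\in\Theta.\tag{1}$$

By a *prior* we mean a distribution $\pi$ on $\Theta$ with full support. Its posterior is $\pi$ conditioned on agreement with the data. Draw $\theta^{\rm imp}$ from the posterior and set

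$$p_{\rm SI}=p(Z,\theta^{\rm imp}),\qquad p_{\rm MI}=\mathbb E(p_{\rm SI}\mid X).$$

The first is a sampled posterior *p*-value (cf. Johnson, 2007). The second is the IRT *p*-value. The imputation distribution matters, as the next example shows.

**Example 1.** Units form pairs and are treated independently with probability $1-\rho$. An untreated unit has exposure $a$ if its partner is untreated, and exposure $b$ otherwise. Half of the pairs have outcomes $(1,1)$, and half have $(-1,-1)$. Use the absolute difference in means, and impute from the empirical distribution as Han et al. (2024) recommend. The type I error of the IRT tends to

$$2\Phi\left(-z_{1-\alpha/2}\sqrt{\frac{1+\rho^2(1-\rho)}{2-\rho}}\right).$$

For $\rho=0.2$ and $\alpha=0.05$, this is about $0.138$, which exceeds $2\alpha$.

## 3. Calibrated Imputation-based Randomization Test

### 3.1. Methodology

We place prior mass on the populations at which imputation from that same prior performs worst. The analyst chooses:

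- a range $[\alpha_0,\alpha_1]\subset(0,1)$, with ratio $\lambda=\alpha_1/\alpha_0$;
- a slack $\delta\in(0,1)$;
- a working prior $\pi_0$;
- a pseudometric $d\le1$ on $\Theta$, such as a distance between reference distributions.

For a single imputation, define the risk

$$r_{\rm SI}(\pi,\theta)=\mathbb E_\theta\frac{\mathbf 1(p_{\rm SI}\le\alpha_1)}{\max(p_{\rm SI},\alpha_0)}.$$

This kernel is a continuous analogue of the harmonic correction of Benjamini and Yekutieli (2001).

For the average, we measure how far it falls below the oracle *p*-value. Choose $\alpha_2\in(\alpha_1,1)$ with

$$1+\tfrac12\log(\alpha_2/\alpha_0)\le(1+\tfrac12\log\lambda)/(1-\delta).\tag{2}$$

Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,\alpha_1]$ and to $0$ on $[\alpha_2,1]$. With $q=\max(p_{\rm MI},\alpha_0)$, define

$$r_{\rm MI}(\pi,\theta)=\mathbb E_\theta\frac{\chi(q)\,\{p(Z,\theta)-q\}_+}{q^2}.$$

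Let $r_1$ be either of these risks, and let $r_2(\pi,\theta)=\mathbb E_\theta\, d(\theta^{\rm imp},\theta)$. Put $(w_0,w_1,w_2)=(\delta/2,\,1-\delta,\,\delta/2)$. We call

$$\pi=w_0\pi_0+w_1\mu_1+w_2\mu_2\tag{3}$$

a *calibrated prior* if each $\mu_j$ is a distribution supported on the maximizers of $r_j(\pi,\cdot)$. It does not depend on the data.

The following multiplicative-weights scheme (Freund and Schapire, 1999) attains nearly the same guarantees. Elliott et al. (2015) use a related iteration to find least favorable distributions.

> **Algorithm 1: Calibrated IRT**
>
> **Input:** the quantities above and a tolerance $\eta\in(0,1)$.
>
> 1. Set $M=\alpha_0^{-2}$ and choose a positive integer $n\ge M\eta^{-2}\log|\Theta|$. Let $\mu_1,\mu_2$ be uniform.
> 2. (Calibration) For $t=1,\dots,n$, form $\pi^t$ by (3). Multiply each $\mu_j(\theta)$ by $1+\eta r_j(\pi^t,\theta)/M$ and renormalize.
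> 3. (Imputation) Draw $t$ uniformly from $\{1,\dots,n\}$, and impute from the posterior of $\pi^t$.
>
> **Output:** $p_{\rm SI}$ or $p_{\rm MI}$ under $\pi^t$.

### 3.2. Theoretical Results

We begin with the fixed-point lemma. All proofs are in the Supplementary Material.

**Lemma 1.** *Let $r_1,\dots,r_J$ be nonnegative functions of $(\pi,\theta)$, continuous in $\pi$. Suppose that $\sum_\theta\pi(\theta)r_j(\pi,\theta)\le B_j$ for every prior. Let $w_0,\dots,w_J$ be positive with sum one.*

*(i) There is a prior $\pi=w_0\pi_0+\sum_{j\ge1}w_j\mu_j$ with each $\mu_j$ supported on the maximizers of $r_j(\pi,\cdot)$. Every such prior satisfies $\max_\theta r_j(\pi,\theta)\le B_j/w_j$.*

*(ii) If $r_j\le M$, the iteration in Algorithm 1 gives $\max_\theta n^{-1}\sum_t r_j(\pi^t,\theta)\le(1+\eta)(B_j/w_j+\eta)$.*

Let $R=\inf_{\hat\theta}\max_\theta\mathbb E_\theta\, d(\hat\theta,\theta)$ be the minimax risk over all randomized estimators based on $X$.

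**Theorem 1.** *In every experiment, calibrated priors exist. They satisfy the following for all $\theta\in\Theta$ and all $\alpha\in[\alpha_0,\alpha_1]$.*

*(i) If $r_1=r_{\rm SI}$, then*
$$\mathbb P_\theta(p_{\rm SI}\le\alpha)\le\frac{1+\log\lambda}{1-\delta}\,\alpha .$$

*(ii) If $r_1=r_{\rm MI}$, then*
$$\mathbb P_\theta(p_{\rm MI}\le\alpha)\le\left\{1+\frac{\sqrt{1+\frac12\log\lambda}}{1-\delta}\right\}\alpha .$$

*(iii) In both cases, $\mathbb E_\theta\, d(\theta^{\rm imp},\theta)\le4R/\delta$.*

No outcome model, sample size or missing rate enters parts (i) and (ii). For $\lambda=1$, part (ii) gives Meng's factor $2$, up to the slack, at each population. For the range $[0.001,0.1]$, the two factors tend to about $5.61$ and $2.82$ as $\delta\to0$. Part (i) with $\lambda=1$ gives an exact test.

**Corollary 1.** *Calibrate with $r_1=r_{\rm SI}$ and $\alpha_0=\alpha_1=(1-\delta)\alpha$. The test that rejects when $p_{\rm SI}\le(1-\delta)\alpha$ has type I error at most $\alpha$ at every $\theta\in\Theta$.*

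By Lemma 1(ii), the same holds for Algorithm 1 with $(1-\delta)\alpha$ replaced by $(1-\delta)\alpha/(1+\eta)^2$.

Next, we ask whether other priors could do better. Let $c_{\rm SI}(\lambda)$ be the infimum of the constants $c$ with the following property. In every experiment and for every range of ratio $\lambda$, some prior gives $\mathbb P_\theta(p_{\rm SI}\le\alpha)\le c\alpha$ for all $\theta$ and all $\alpha$ in the range. Define $c_{\rm MI}(\lambda)$ likewise.

**Theorem 2.** *(i) For every $\lambda\ge1$, $c_{\rm SI}(\lambda)=1+\log\lambda$.*

*(ii) For all sufficiently large $\lambda$,*
$$\sqrt{\tfrac12\log\lambda}-\tfrac32\ \le\ c_{\rm MI}(\lambda)\ \le\ 1+\sqrt{1+\tfrac12\log\lambda}.$$

*(iii) For every $C$, there is an experiment for $H_0^{\{a,b\}}$, with $\Theta=\mathcal Y^N$ and at most one missing outcome, in which every prior has $\mathbb P_\theta(p_{\rm MI}\le\alpha)>C\alpha$ for some $\theta$ and some $\alpha\in(0,1)$.*

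Meng's bound holds at all levels at once when averaged over the prior. Part (iii) shows that this feature cannot in general be carried over to fixed populations, even as the missing rate tends to zero.

Finally, we turn to power. Consider a sequence of experiments for $H_0^{\{a,b\}}$ with $\Theta=\mathcal Y^N$, where $\mathcal Y\subset[-1,1]$ may depend on $N$. Let

$$T(z,\theta)=|\langle u(z),\theta\rangle|,\qquad u_i(z)=0\ \text{ for }i\notin S(z),\qquad \mathbb E\|u(Z)\|^2=1.$$

The last condition only fixes the scale. The difference in means and the Horvitz–Thompson statistic have this form.

Let $G_\theta$ be the law of $\langle u(Z),\theta\rangle$. Take $d(\theta,\theta')$ to be the Lévy distance between $G_\theta$ and $G_{\theta'}$, and write $R_N$ for its minimax risk. For independent $Z,Z'\sim F$, put

$$\kappa_N=\mathbb E\langle u(Z),u(Z')\rangle^2=\sum_{i,j}\Sigma_{ij}^2,\qquad \Sigma=\mathbb E\,u(Z)u(Z)^{\rm T}.$$

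**Assumption 1.** There are fixed $s\ge1$ and $\rho\in(0,1]$, and a partition of the units into blocks of size at most $s$, with the following property. Using $Z$ and auxiliary randomness, one can select a set of blocks contained in $S(Z)$ whose law is within total variation distance $o(1)$ of independent selection with probability $\rho$.

**Theorem 3.** *(i) Under Assumption 1, $\kappa_N\to0$ implies $R_N\to0$.*

*(ii) Suppose that $\pm1\in\mathcal Y$, that each unit is missing with probability at least a fixed $r>0$, that $\mathbb E\|u(Z)\|^4=O(1)$, and that $\max_i\Sigma_{ii}\to0$. Then $R_N\to0$ implies $\kappa_N\to0$.*

A similar orthogonality condition appears in Diaconis and Freedman (1984), where it yields normality for most projections. Here the conclusion concerns every $\theta$, and $G_\theta$ need not be close to normal.

Under an alternative, let the oracle use $\theta_i=Y_i(b)$ if $m_i(Z)=b$, and $\theta_i=Y_i(a)$ otherwise. An alternative is then a joint law of $(Z,\theta)$.

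**Corollary 2.** *Suppose that Assumption 1 holds and $\kappa_N\to0$. Use calibrated priors with $\delta_N\to0$ and $R_N/\delta_N\to0$. Let $\Gamma_N$ be any laws on $\Theta$, point masses included, such that*

$$\lim_{\epsilon\downarrow0}\limsup_N\ \mathbb P\{|T(Z,\theta)-T(Z',\theta)|\le\epsilon\}=0\tag{4}$$

*for independent $Z,Z'\sim F$ and $\theta\sim\Gamma_N$. Under any laws of $(Z,\theta)$ contiguous to $F\times\Gamma_N$, both $p_{\rm SI}-p(Z,\theta)$ and $p_{\rm MI}-p(Z,\theta)$ tend to zero in probability. For fixed $\alpha$, the exact test of Corollary 1 agrees with the oracle level-$\alpha$ FRT with probability tending to one.*

The prior does not depend on $\Gamma_N$, so the working prior may be wrong. A standard case has independent units, with $Y_i(a)\sim g_i$, $Y_i(b)\sim g_i'$ and $\sum_i\chi^2(g_i'\,\|\,g_i)=O(1)$. For $\Gamma_N=\prod_i g_i$, the likelihood ratio has bounded second moment, which gives contiguity.

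In this case (4) holds if the variances of the $g_i$ are bounded away from zero and if, in probability, $\|u(Z)\|\to1$ and $\|u(Z)\|_\infty\to0$. To see this, apply the Berry–Esseen theorem to $\langle u(Z)\pm u(Z'),\theta\rangle$ given $Z$ and $Z'$.

## 4. Examples

We test for spillover on untreated units. Exposure $b$ means untreated with a treated neighbor, and exposure $a$ means untreated with none. Thus $S(Z)$ is the set of untreated units.

### 4.1. Clustered Interference

Take $K$ clusters of fixed size $s\ge2$. Select $\lfloor K/2\rfloor$ clusters at random, treat one random unit in each, and use the difference in means. Assumption 1 holds with $\rho=1/4$: select a Binomial$(K,1/4)$ number of the untreated clusters at random, whenever there are enough.

By symmetry, $\Sigma$ acts as a scalar on the between-cluster contrasts and on the within-cluster contrasts. It annihilates constants and has trace one. Both contrast spaces have dimension at least $K-1$, so $\kappa_N\le1/(K-1)$ and Theorem 3(i) applies.

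Now let $\mathcal Y$ be fixed and let $\pi_0$ be exchangeable across clusters. Every iterate of Algorithm 1 is then exchangeable. Up to relabeling clusters, a pair $(z,\theta)$ is one of at most $(K+1)^{(2|\mathcal Y|)^s}$ tables of counts. All *p*-values, posteriors and risks are sums over these tables with multinomial weights. The number of arithmetic operations is therefore polynomial in $K$, $1/\eta$ and $1/\alpha_0$.

### 4.2. Spatial Interference

Treat units independently with any fixed probability below one, on any network. Assumption 1 holds with $s=1$. Let $u$ be proportional to

$$v_i(Z)=\mathbf 1\{i\in S(Z)\}\,[\mathbf 1\{m_i(Z)=b\}-e_i],\qquad e_i=\mathbb P\{m_i(Z)=b\mid i\in S(Z)\},$$

and suppose that $\sum_i\mathbb Ev_i^2\ge cN$ for a fixed $c>0$.

Let $D_N$ count the ordered pairs of units whose closed neighborhoods meet. For all other pairs, $v_i$ and $v_j$ are independent with mean zero. Hence both $\kappa_N$ and $\operatorname{Var}\|u(Z)\|^2$ are at most $D_N/(cN)^2$. If $D_N=o(N^2)$, Corollary 2 gives oracle local power at every fixed missing rate below one.

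## 5. Discussion

Bayesian imputation can be valid by randomization alone if the prior is fitted to the design and the statistic. Theorem 1 uses only (1) and Bayes' rule. It therefore also covers noncompliance and weak null hypotheses with finitely many outcome values, as well as posterior predictive *p*-values in any finite model.

Several limitations remain. Algorithm 1 needs only $O(N\log|\mathcal Y|)$ rounds for fixed tuning parameters, but without symmetry a round takes exponential time. We have not studied its numerical performance. The lower bounds use specially constructed experiments, small levels, and statistics that involve the missing values, so better constants may hold for familiar designs. We also have not determined $c_{\rm MI}(1)$, beyond showing that it is at most $2$.

## References

Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. *Sociol. Methods Res.* 41, 3–16.

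Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact *p*-values for network interference. *J. Amer. Statist. Assoc.* 113, 230–240.

Barber, R. F. and Ramdas, A. (2026). Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.

Basse, G., Feller, A. and Toulis, P. (2019). Randomization tests of causal effects under interference. *Biometrika* 106, 487–494.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 793–815.

Duanmu, H., Roy, D. M. and Smith, A. (2020). Existence of matching priors on compact spaces. arXiv:2011.03655.

Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83, 771–811.

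Freund, Y. and Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. *Games Econom. Behav.* 29, 79–103.

Han, T., Zhu, K., Liu, H. and Deng, K. (2024). Imputation-based randomization tests for randomized experiments with interference. arXiv:2411.08352.

Johnson, V. E. (2007). Bayesian model assessment using pivotal quantities. *Bayesian Anal.* 2, 719–733.

Levin, L. A. (1976). Uniform tests of randomness. *Soviet Math. Dokl.* 17, 337–340.

Meng, X.-L. (1994). Posterior predictive *p*-values. *Ann. Statist.* 22, 1142–1160.

Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* 111, 1233–1241.

Puelz, D., Basse, G., Feller, A. and Toulis, P. (2022). A graph-theoretic approach to randomization tests of causal effects under general interference. *J. R. Stat. Soc. B* 84, 174–204.

Robins, J. M., van der Vaart, A. and Ventura, V. (2000). Asymptotic distribution of *p* values in composite null models. *J. Amer. Statist. Assoc.* 95, 1143–1156.

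Rubin, D. B. (1998). More powerful randomization-based *p*-values in double-blind trials with non-compliance. *Stat. Med.* 17, 371–385.

Rubin-Delanchy, P. and Lawson, D. J. (2014). Posterior predictive *p*-values and the convex order. arXiv:1412.3442.

Zhong, L. (2024). Unconditional randomization tests for interference. arXiv:2409.09243.

Zolotarev, V. M. (1971). Estimates of the difference between distributions in the Lévy metric. *Trudy Mat. Inst. Steklov.* 112.

# Supplementary Material

## A. Proofs

Write $\mathbb E_\pi$ for expectation when $\theta\sim\pi$ independently of $Z$. We use two facts repeatedly.

- Under this law, $\theta$ and $\theta^{\rm imp}$ are conditionally i.i.d. given $X$.
- By (1), $\mathbb E_\theta h\{p(Z,\theta)\}\le\int_0^1h$ for every nonincreasing $h\ge0$.

### A.1. Proof of Lemma 1

(i) Given $(\mu_1,\dots,\mu_J)$, form $\pi$. It has full support because $\pi\ge w_0\pi_0$. Associate with it all tuples whose $j$th entry is supported on the maximizers of $r_j(\pi,\cdot)$. This correspondence on a product of simplices has nonempty convex values and, by continuity, a closed graph. Kakutani's theorem gives a fixed point. At any fixed point,

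$$w_j\max_\theta r_j(\pi,\theta)=\sum_\theta w_j\mu_j(\theta)r_j(\pi,\theta)\le\sum_\theta\pi(\theta)r_j(\pi,\theta)\le B_j.$$

(ii) Track $\mu_j$ without renormalizing. Since $\pi^t$ dominates $w_j$ times the normalized $\mu_j$, the total mass grows in each round by a factor of at most $1+\eta B_j/(w_jM)$. Compare the final mass of one $\theta$ with the total, using $\log(1+x)\ge x/(1+\eta)$ on $[0,\eta]$:

$$-\log|\Theta|+\frac{\eta}{M(1+\eta)}\sum_t r_j(\pi^t,\theta)\le\frac{n\eta B_j}{w_jM}.$$

The choice of $n$ gives the claim. ∎

### A.2. Proof of Theorem 1

Posterior probabilities are continuous in $\pi$ on the set of priors, so all three risks are continuous. It remains to bound their prior averages and apply Lemma 1.

(i) The function $k(x)=\mathbf 1(x\le\alpha_1)/\max(x,\alpha_0)$ is nonincreasing, with integral $1+\log\lambda$. Therefore

$$\mathbb E_\pi k(p_{\rm SI})=\mathbb E_\pi k\{p(Z,\theta)\}\le1+\log\lambda .$$

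Lemma 1 gives $r_{\rm SI}(\pi,\theta)\le(1+\log\lambda)/(1-\delta)$ for every $\theta$. The claim follows because $\mathbf 1(x\le\alpha)\le\alpha k(x)$ for $\alpha\in[\alpha_0,\alpha_1]$.

(ii) Write $p=p(Z,\theta)$. Since $\mathbb E_\pi(p\mid X)=p_{\rm MI}\le q$, and $q$ is a function of $X$,

$$\mathbb E_\pi\{(p-q)_+\mid X\}\le\mathbb E_\pi\{(q-p)_+\mid X\}.$$

The prior average of $r_{\rm MI}$ is thus at most $\mathbb E_\pi h(p)$, where

$$h(x)=\max_{\alpha_0\le y\le\alpha_2}\frac{(y-x)_+}{y^2}=\begin{cases}(\alpha_0-x)/\alpha_0^2,&x\le\alpha_0/2,\\ 1/(4x),&\alpha_0/2\le x\le\alpha_2/2,\\ (\alpha_2-x)_+/\alpha_2^2,&x\ge\alpha_2/2.\end{cases}$$

This function is nonincreasing, with integral $\frac38+\frac14\log(\alpha_2/\alpha_0)+\frac18$. By Lemma 1 and (2),

$$2r_{\rm MI}(\pi,\theta)\le\frac{1+\frac12\log\lambda}{(1-\delta)^2}\qquad\text{for every }\theta.\tag{A1}$$

Fix $\theta$ and $\alpha\in[\alpha_0,\alpha_1]$. Let $A=\{p_{\rm MI}\le\alpha\}$ and $y=\mathbb P_\theta(A)$. On $A$ we have $q\le\alpha$ and $\chi(q)=1$. Using (1),

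$$\alpha^2r_{\rm MI}(\pi,\theta)\ge\mathbb E_\theta\{(p-\alpha)_+\mathbf 1_A\}=\int_\alpha^\infty\mathbb P_\theta(A,\,p>t)\,dt\ge\int_\alpha^\infty(y-t)_+\,dt=\frac{(y-\alpha)_+^2}{2}.$$

Combining this with (A1) proves (ii).

(iii) For any estimator $\hat\theta$ with independent auxiliary randomness,

$$\mathbb E_\pi d(\theta^{\rm imp},\theta)\le\mathbb E_\pi d(\theta^{\rm imp},\hat\theta)+\mathbb E_\pi d(\hat\theta,\theta)=2\,\mathbb E_\pi d(\hat\theta,\theta).$$

So Lemma 1 applies with $B_2=2R$ and $w_2=\delta/2$. ∎

### A.3. Proof of Theorem 2

The upper bounds follow from Theorem 1 as $\delta\to0$. For each lower bound we construct $\nu(z,\theta)\in(0,1]$ with

$$\mathbb P_\theta\{\nu(Z,\theta)\le t\}\le t\qquad\text{for all }t\ge0\text{ and all }\theta.\tag{A2}$$

We take $T=-\nu$, so that $p(z,\theta)\le\nu(z,\theta)$. Unspecified values of $\nu$ equal $1$. Any unused design probability goes to one assignment that reveals $\theta$.

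In parts (i) and (ii), each other assignment has a *hidden set* $C(z)\subset\Theta$. The observation is $\theta$ itself if $\theta\notin C(z)$, and a blank otherwise. After a blank, the posterior is $\pi$ conditioned on $C(z)$.

**(i) Single imputation.** Fix $c<1+\log\lambda$. Let $a_j=\alpha_0\lambda^{j/J}$ for $0\le j\le J$, using only $a_0=\alpha_0$ if $\lambda=1$. Put

$$\ell_0=a_0,\qquad \ell_j=a_j-a_{j-1},\qquad H=\sum_j\ell_j/a_j.$$

Since $H\to1+\log\lambda$ as $J\to\infty$, we can fix $J$ and an integer $L$ with $HL/(L+1)>c$. Split a set $\Theta$ of $n$ populations into groups $\Theta_j$ of sizes $n_j$, with $n_j/n\to\ell_j/(Ha_j)$ as $n\to\infty$. These proportions do not depend on $\alpha_0$. We choose $n$ large below, and then take $\alpha_1<1/n$.

With probability $n\ell_j$, the assignment has the form $z=(j,\theta^0,\dots,\theta^L)$. Here $\theta^0$ is uniform on $\Theta$, and $\theta^1,\dots,\theta^L$ are sampled without replacement from $\Theta_j\setminus\{\theta^0\}$. Set

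$$C(z)=\{\theta^0,\dots,\theta^L\},\qquad \nu(z,\theta^0)=a_j.$$

Every $\theta$ has $\mathbb P_\theta(\nu=a_j)=\ell_j$, so (A2) holds.

Fix any prior. Let $A_j$ be the conditional mean of $\pi(\theta^0)/\sum_{k=0}^L\pi(\theta^k)$ given $j$. If the truth is one of $\theta^1,\dots,\theta^L$ and $\theta^0$ is imputed, then $p_{\rm SI}\le a_j$. Hence

$$\frac1{n_j}\sum_{\theta\in\Theta_j}\frac{\mathbb P_\theta(p_{\rm SI}\le a_j)}{a_j}\ge\frac{n\ell_j}{n_ja_j}LA_j=\{1+o(1)\}HLA_j.\tag{A3}$$

Sampling $\theta^1,\dots,\theta^L$ independently from $\Theta_j$ changes $A_j$ by at most $(L+1)^2/n_j$, uniformly in $\pi$. Call the resulting mean $A_j'$. Define

$$\psi_j(t)=\frac1{n_j}\sum_{\theta\in\Theta_j}e^{-t\pi(\theta)},\qquad \psi=\sum_j\frac{n_j}{n}\psi_j.$$

The identity $1/x=\int_0^\infty e^{-tx}dt$ gives $A_j'=-\int_0^\infty\psi'\psi_j^L\,dt$. By Jensen's inequality,

$$\sum_j\frac{n_j}{n}A_j'\ge-\int_0^\infty\psi'\psi^L\,dt=\frac1{L+1}.$$

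Thus for $n$ large, independently of the prior, the right side of (A3) exceeds $c$ for some $j$.

**(ii) Averaged imputation.** Put $\Lambda=\log\lambda$ and $n=\lfloor\sqrt{2\Lambda}\rfloor-2$. Let $\Theta=\{1,\dots,K\}$ and

$$a_j=\alpha_0\lambda^{j/K},\qquad E_j=\{\theta:a_\theta/a_j\notin[1/\Lambda,\Lambda]\}.$$

Then $|E_j|\ge K':=K(1-2\Lambda^{-1}\log\Lambda)-1$. As $K\to\infty$,

$$\beta:=\frac{n(n+1)}{2K'(1-\lambda^{-1/K})}\longrightarrow\frac{n(n+1)}{2(\Lambda-2\log\Lambda)}.$$

For large $\Lambda$ we have $n(n+3)\le2\Lambda-\sqrt{2\Lambda}<2(\Lambda-2\log\Lambda)$. We can therefore fix $K$ with $K'\ge n$ and $\beta+n/\Lambda<1$. Take $\alpha_1<1/(nK)$.

The assignments are pairs $z=(j,B)$ with $B\subset E_j$. For each $j$ and each $L\in\{1,\dots,n\}$, spread probability $a_j/2$ uniformly over the sets $B$ of size $L$. Set

$$C(z)=B\cup\{j\},\qquad \nu(z,j)=a_j(1+|B|/2),\qquad \nu(z,\theta)=a_j/2\ \text{ for }\theta\in B.$$

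To check (A2), fix $\theta$ and $t<1$. Write $\mathbb P_\theta(\nu\le t)=I_1+I_2$, according to whether $j=\theta$ or $\theta\in B$. Counting for $I_1$ and summing a geometric series for $I_2$, we obtain

$$I_1\le\min\{(t-a_\theta)_+,\ na_\theta/2\},\qquad I_2\le\frac{n(n+1)}{2K'}\sum_{j:\ a_j\le2t,\ \theta\in E_j}\frac{a_j}2\le\beta t .$$

There are two cases.

- If $t>\Lambda a_\theta/2$, then $I_1+I_2\le(n/\Lambda+\beta)t\le t$.
- Otherwise, every $j$ in the sum has $a_j<a_\theta/\Lambda$. So $I_2\le\beta\min(t,a_\theta)$, and $I_1+I_2\le(t-a_\theta)_++\min(t,a_\theta)=t$.

Now fix any prior, and let the truth be a population $j$ of least prior mass. At an assignment $(j,B)$ with $|B|=L$, its posterior probability is at most $1/(L+1)$. Hence

$$p_{\rm MI}\le\frac{a_j}2+\frac{a_j(1+L/2)-a_j/2}{L+1}=a_j.$$

These assignments have total probability $na_j/2\ge(\sqrt{\Lambda/2}-3/2)a_j$, which proves (ii).

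**(iii) One missing outcome.** Let $q\ge11$ be prime. Take $N=q+1$ and identify $\mathcal Y$ with the field $\mathbb F_q$. Choose a nonzero vector $h_i$ on each of the $N$ lines through the origin of $\mathbb F_q^2$. Put $\sigma(\theta)=\sum_i\theta_ih_i$, the syndrome of a Hamming code. List the points of $\mathbb F_q^2$ as $v_1,\dots,v_{q^2}$, and let $a_j=2^{-j}/q$.

Assignment $(j,i)$ has probability $qa_j/(8N)$ and leaves only unit $i$ unobserved. There are at most $2^N$ assignments, so they can be encoded as binary treatment vectors with a suitable exposure mapping. Set

$$\nu((j,i),\theta)=\begin{cases}qa_j/2,&\sigma(\theta)=v_j,\\ a_j/2,&v_j-\sigma(\theta)\text{ is a nonzero multiple of }h_i.\end{cases}$$

For $t<1$, the first case contributes at most $t/4$ to $\mathbb P_\theta(\nu\le t)$. For each $v_j\ne\sigma(\theta)$, the second case occurs for exactly one $i$. It therefore contributes at most $\sum_{a_j\le2t}a_j/8\le t/2$. Thus (A2) holds.

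Let $\theta$ have least prior mass, with $\sigma(\theta)=v_j$. At each assignment $(j,i)$ there are $q$ completions of the data. The truth has posterior probability at most $1/q$, and all other completions have $\nu=a_j/2$. Hence $p_{\rm MI}\le a_j$ at these assignments, and $\mathbb P_\theta(p_{\rm MI}\le a_j)\ge qa_j/8$. Taking $q>8C$ completes the proof. ∎

### A.4. Proof of Theorem 3

**(i) Sufficiency.** Fix $A\ge1$ and $L\ge2$, and put $\tilde u=u\,\mathbf 1(\|u\|\le A)$. Replacing $u$ by $\tilde u$ changes each $G_\theta$ by at most $A^{-2}$ in total variation and does not increase $\kappa_N$. Let $f_\theta$ be the characteristic function of $\langle\tilde u(Z),\theta\rangle$.

Let $x_k(z)$ be the sum of $\tilde u_i(z)\theta_i$ over block $k$. Then $\sum_kx_k^2\le W:=sA^2$. Write $x_k$ and $x_k'$ for the values at two independent draws from $F$, and put $V=\sum_k(x_kx_k')^2$. Cauchy–Schwarz within pairs of blocks gives

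$$\mathbb EV\le\sum_{k,l}(\mathbb Ex_kx_l)^2=\mathbb E\Big(\sum_kx_kx_k'\Big)^2\le s^2\kappa_N.\tag{A4}$$

Our estimator uses only the blocks selected in Assumption 1. Since $d\le1$, we may take their indicators $\xi_k$ to be i.i.d. Bernoulli$(\rho)$, at a cost of $o(1)$ in risk. Apply inverse-probability weighting factor by factor:

$$\hat f(t)=\sum_zF(z)\prod_k\Big\{1+\frac{\xi_k}{\rho}\big(e^{\mathrm itx_k(z)}-1\big)\Big\}.$$

This is computable from the data and unbiased for $f_\theta(t)$. Put

$$\gamma=\rho^{-1}-1,\qquad \zeta_k=\gamma(1-e^{-\mathrm itx_k})(1-e^{\mathrm itx_k'}).$$

Taking expectations over the $\xi_k$ gives

$$\mathbb E|\hat f(t)-f_\theta(t)|^2=\mathbb E\Big[e^{\mathrm it\sum_k(x_k-x_k')}\Big\{\prod_k(1+\zeta_k)-1\Big\}\Big].\tag{A5}$$

Comparing the product with $\exp(\sum_k\zeta_k)$, we have

$$\Big|\prod_k(1+\zeta_k)-1\Big|\le e^{\sum_k|\zeta_k|}\Big(\Big|\sum_k\zeta_k\Big|+\frac12\sum_k|\zeta_k|^2\Big).$$

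Since $|\zeta_k|\le\gamma t^2|x_kx_k'|$, we have $\sum_k|\zeta_k|\le\gamma t^2W$ and $\sum_k|\zeta_k|^2\le\gamma^2t^4V$. Taylor's theorem gives

$$|\zeta_k-\gamma t^2x_kx_k'|\le\tfrac12\gamma|t|^3|x_kx_k'|\,(|x_k|+|x_k'|),$$

and hence

$$\Big|\sum_k\zeta_k\Big|\le\gamma t^2\Big|\sum_kx_kx_k'\Big|+\gamma|t|^3\sqrt{WV}.$$

By (A4) and $\kappa_N\le1$, the quantity (A5) is at most $Ct^2\sqrt{\kappa_N}$ for $|t|\le L$. The constant $C$ depends only on $\rho,s,A,L$. Therefore, uniformly in $\theta$,

$$\mathbb E\int_0^L\frac{|\hat f(t)-f_\theta(t)|}{t}\,dt\le L\sqrt C\,\kappa_N^{1/4}.$$

Let $\hat\theta$ minimize this integral over $\Theta$. Zolotarev's (1971) inequality bounds the Lévy distance between laws with characteristic functions $f$ and $g$ by

$$\frac1\pi\int_0^L\frac{|f(t)-g(t)|}{t}\,dt+\frac{2e\log L}{L},\qquad L>1.3.$$

Together with the triangle inequality, it yields

$$R_N\le o(1)+2A^{-2}+\frac{2e\log L}{L}+L\sqrt C\,\kappa_N^{1/4}.$$

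Let $N\to\infty$, and then let $A,L\to\infty$.

**(ii) Necessity.** Let $\theta$ consist of independent uniform signs. Obtain $\theta'$ by redrawing its missing coordinates. The two vectors are conditionally i.i.d. given the data. As in A.2(iii), $\mathbb E\,d(\theta,\theta')\le2R_N\to0$.

Fix $t>0$ and put $\Psi(\theta)=\int\cos(tx)\,dG_\theta(x)$. We have $\mathbb E\int x^2dG_\theta=1$. Laws with second moment at most a given bound form a compact set in the Lévy metric, on which the cosine integral is uniformly continuous. By Markov's inequality, it follows that $\mathbb E\{\Psi(\theta)-\Psi(\theta')\}^2\to0$.

Expand $\Psi(\theta)=\sum_Ic_I\prod_{i\in I}\theta_i$. Orthogonality gives

$$\mathbb E\{\Psi(\theta)-\Psi(\theta')\}^2=2\sum_Ic_I^2\,\mathbb P\{I\not\subset S(Z)\}\ge r\sum_{i\ne j}c_{\{i,j\}}^2,$$

where

$$c_{\{i,j\}}=-\mathbb E\Big\{\sin(tu_i)\sin(tu_j)\prod_{k\ne i,j}\cos(tu_k)\Big\}.$$

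Both $\cos y$ and $(\sin y)/y$ lie in $[-1,1]$ and are within $y^2/2$ of $1$. Hence

$$|c_{\{i,j\}}+t^2\Sigma_{ij}|\le\tfrac12t^4\,\mathbb E\big(|u_iu_j|\,\|u\|^2\big).$$

Minkowski's inequality now gives

$$\Big(\sum_{i\ne j}\Sigma_{ij}^2\Big)^{1/2}\le o(1)+\tfrac12t^2\,\mathbb E\|u\|^4.$$

Also $\sum_i\Sigma_{ii}^2\le\max_i\Sigma_{ii}\to0$. Letting $N\to\infty$ and then $t\to0$ shows that $\kappa_N\to0$. ∎

### A.5. Proof of Corollary 2

First work under $F\times\Gamma_N$. Since $u(Z)$ vanishes on the missing units, $T(Z,\theta^{\rm imp})=T(Z,\theta)$. If $d(\theta^{\rm imp},\theta)<\epsilon$, the definition of the Lévy distance gives

$$|p_{\rm SI}-p(Z,\theta)|\le2\epsilon+\mathbb P_{Z'}\{|T(Z',\theta)-T(Z,\theta)|\le\epsilon\}.$$

By Theorem 1(iii), the complementary event has probability at most $4R_N/(\delta_N\epsilon)\to0$. With (4), this gives $\mathbb E|p_{\rm SI}-p(Z,\theta)|\to0$. Jensen's inequality gives the same for $p_{\rm MI}$.

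For fixed $\theta$, the distribution function of $p(Z,\theta)$ differs from the uniform one by at most the largest atom of $T(Z,\theta)$. That atom is at most $\mathbb P_\theta\{T(Z,\theta)=T(Z',\theta)\}^{1/2}$. By (4), $p(Z,\theta)$ is asymptotically uniform. Hence the events $\{p_{\rm SI}\le(1-\delta_N)\alpha\}$ and $\{p(Z,\theta)\le\alpha\}$ differ with probability tending to zero.

The imputation kernel is the same under the alternative. Contiguity therefore extends to $(Z,\theta,\theta^{\rm imp})$ and transfers all of these conclusions. ∎

### A.6. Calculation for Example 1

Put

$$v_i=\frac{\mathbf 1\{m_i(Z)=b\}}{\rho(1-\rho)}-\frac{\mathbf 1\{m_i(Z)=a\}}{\rho^2}.$$

These variables have mean zero, variance $\{\rho^2(1-\rho)\}^{-1}$, and covariance $\rho^{-2}$ within a pair. They are independent across pairs.

Consider sign vectors whose mean $\bar\theta$ tends to zero and whose average within-pair product tends to $g\ge0$. The difference in means equals $N^{-1}\sum_iv_i(\theta_i-\bar\theta)+o_p(N^{-1/2})$. After multiplication by $\sqrt N$, it converges to a centered normal law with variance

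$$\sigma_g^2=\rho^{-2}\{(1-\rho)^{-1}+g\}.$$

The true population has $g=1$. A fraction $\rho^2+o_p(1)$ of the pairs is fully observed, and the empirical distribution has mean $o_p(1)$. So the imputed population has $g=\rho^2$ in probability, and

$$p_{\rm MI}=2\Phi(-\sqrt N\,T/\sigma_{\rho^2})+o_p(1).$$

The stated limit follows from $\sigma_{\rho^2}^2/\sigma_1^2=\{1+\rho^2(1-\rho)\}/(2-\rho)$. ∎
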